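# A Short Convergence Proof for Adaptive-Grouping Alternating Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

CoZO fine-tunes a quantized language model by alternating zeroth-order updates of scales and zero-points, whose groups are occasionally split or merged. Its main theorem gives an $O(\sqrt{d_{\max}/T})$ stationarity rate for spherical perturbations, and a second analysis treats Gaussian ones. We prove both results with one descent lemma and one telescoping sum. A quartic Taylor bound replaces the Gaussian tail argument, and the telescoping sum also controls the error caused by alternation. The resulting bound is explicit and stronger: the $1/(Tb)$ term and the exponential term disappear, as does a factor of order $d_{\max}/n$ that the original proof absorbs into its constants. We also settle the effect of sharing a minibatch between the two updates, which the original proof passes over.

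## 1 Introduction

Quantization reduces the memory needed to store a large language model, and zeroth-order (ZO) optimization reduces the memory needed to adapt it (Malladi et al., 2023). CoZO (Anonymous, 2027) combines the two. It freezes the integer weights, updates grouped scales and zero-points in turn, and changes the number of groups during training.

The main guarantee for CoZO is Theorem 4.7 of that paper, which we call *the source*. Consider $T$ iterations with batch size $b$, $n$ spherical directions per update, at most $d_{\max}$ groups, and initial loss gap $\Delta$. The theorem bounds the average expected squared gradient norm by

$$
O\left((\Delta+1)\sqrt{\frac{d_{\max}}{T}}+\frac1{Tb}+\frac{\sqrt{d_{\max}}}{\sqrt T\,b}\right). \tag{1}
$$

Theorem 4.8 of the source covers Gaussian directions, under stronger assumptions and with an additional exponential term.

The proofs occupy Equations (42)–(136) of the source. They compute two covariance matrices, establish a chi-square tail estimate, prove two theorems for a fixed grouping, and extend each to a changing grouping. We therefore ask:

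*Does one short argument cover both perturbation laws and every regrouping rule?*

We give such an argument. Our contributions are:

- A descent lemma for both laws that needs no tail estimate, enlarged neighborhood, or uniform gradient bound.
- A direct proof for the adaptive algorithm that yields (1) with explicit constants.
- A treatment of shared minibatches. The source's proof treats the two updates as if their minibatches were independent, while its pseudocode reuses one. We cover reuse when the minibatch losses are smooth, and show that some such condition is necessary.

## 2 Preliminary

### 2.1 Model Quantization

Fix integer weights $W_q\in\mathbb R^m$. At iteration $t$, their coordinates are partitioned into $d_t\le D:=d_{\max}$ groups, with membership matrix $A_t\in\{0,1\}^{m\times d_t}$. For scales and zero-points $S,Z\in\mathbb R^{d_t}$, define the excess loss

$$
f_t(S,Z)=\mathcal L\big((A_tS)\odot W_q+A_tZ\big)-\mathcal L^*\ \ge 0,
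$$

where $\mathcal L^*>-\infty$ is the infimum of the loss over all admissible groupings and parameters. We write $f_t(\,\cdot\,;\mathcal B)$ for the version averaged over a minibatch $\mathcal B$ of size $b$.

### 2.2 Zeroth-Order Optimization

**Definition 2.1** ($n$-SPSA; Spall, 1992; Malladi et al., 2023). Let $u^{(1)},\dots,u^{(n)}\in\mathbb R^d$ be independent, and either all uniform on the sphere of radius $\sqrt d$ or all standard Gaussian. The $n$-SPSA estimator averages the central differences along these directions, each multiplied by its direction. As in the source's analysis, we take the limit of vanishing perturbation scale. The estimate of a minibatch gradient $a$ is then

$$
Ua,\qquad U=\frac1n\sum_{i=1}^n u^{(i)}u^{(i)\top}.
$$

## 3 Methodology

### 3.1 Revisiting the Analysis

**Locality.** The curvature assumption holds only in a ball, which a Gaussian step can leave. We add a quartic term to the Taylor bound so that it holds everywhere. The fourth moment of the step and the squared radius of the ball both carry a factor $d^2$, so the new term changes only an absolute constant.

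**Alternation.** Descent controls the $Z$-gradient after $S$ has moved, whereas the theorem concerns the gradient before the move. The telescoping sum also bounds the expected loss at every iterate, and hence the expected squared gradient there. One use of Cauchy–Schwarz then compares the two gradients.

### 3.2 Alternating Updates with Adaptive Grouping

Starting from $x_t=(S_t,Z_t)$, an iteration computes

$$
\begin{aligned}
y_t&=x_t-\eta\,\big(U_t\nabla_Sf_t(x_t;\mathcal B_t),\ 0\big),\\
\tilde x_{t+1}&=y_t-\eta\,\big(0,\ U'_t\nabla_Zf_t(y_t;\mathcal B'_t)\big).
\end{aligned}
$$

The matrices $U_t,U'_t$ and the minibatches $\mathcal B_t,\mathcal B'_t$ are fresh independent draws. Proposition 4.8 treats $\mathcal B'_t=\mathcal B_t$.

Every $K$ iterations, the algorithm may split groups by copying parameters or merge adjacent groups by averaging them. This produces $x_{t+1}$. At all other times $x_{t+1}=\tilde x_{t+1}$. The decision may depend on the history in any way, so the quantile rule of CoZO is included. Put

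$$
\Delta=f_0(x_0),\qquad
\varepsilon_t=\big[f_{t+1}(x_{t+1})-f_t(\tilde x_{t+1})\big]_+,\qquad
\mathcal E_T=\sum_{t<T}\mathbb E\,\varepsilon_t .
$$

## 4 Convergence

### 4.1 Assumptions

The following conditions hold with the same constants for all admissible groupings. They follow from the source's Assumptions 4.1, 4.2, 4.4 and D.10, with $L=\max(L_S,L_Z)$, $r=r_{\max}$ and $\lambda=\max(\lambda_S,\lambda_Z)$.

**Assumption 4.1** (Smoothness). The function $f_t$ is twice differentiable. Both partial gradients are $L$-Lipschitz in $S$ and in $Z$ separately.

**Assumption 4.2** (Local effective rank). When a block is about to be updated, let $G$ be the largest norm of a per-example gradient in that block at the current point. There is a symmetric $H\preceq LI$ with $\operatorname{tr}H\le r\|H\|_{\rm op}$ that dominates the Hessian of $f_t$ in that block whenever the block is moved by at most $\eta d_tG$.

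**Assumption 4.3** (Noise). At each fixed point, each minibatch partial gradient is unbiased and has covariance at most $(\lambda/b)I$. Its total variance is therefore at most $\sigma^2:=D\lambda/b$.

### 4.2 Convergence Result

Set $\gamma=212+r/n$; we have not optimized the numerical constant. All bounds below hold for both perturbation laws. The proofs are in Appendix A.

**Lemma 4.4** (Descent Lemma). *Let $\phi:\mathbb R^d\to\mathbb R$ be twice differentiable with $L$-Lipschitz gradient, and fix $\theta,a\in\mathbb R^d$. Suppose that $\nabla^2\phi\preceq H\preceq LI$ within distance $\rho=\eta d\|a\|$ of $\theta$, and that $\operatorname{tr}H\le r\|H\|_{\rm op}$. Then $h=-\eta Ua$ satisfies*

$$
\mathbb E\|h\|^2\le(2+d/n)\,\eta^2\|a\|^2, \tag{2}
$$

$$
\mathbb E\,\phi(\theta+h)\le\phi(\theta)-\eta\langle\nabla\phi(\theta),a\rangle+\tfrac12\gamma L\eta^2\|a\|^2. \tag{3}
$$

**Theorem 4.5.** *Under Assumptions 4.1–4.3, for every $T\ge1$ and $0<\eta\le1/(\gamma L)$,*

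$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f_t(x_t)\|^2\le\left(\frac2{\eta T}+L\sqrt{\frac DT}\right)V,
\qquad V:=\Delta+\mathcal E_T+\gamma L\eta^2T\sigma^2 .
$$

**Corollary 4.6** (Theorems 4.7 and 4.8 of the source). *Suppose also that one of the source's regrouping conditions holds: either $\|\tilde x_t\|_\infty\le B$ for all $t$, or each merge raises the loss by at most $\omega$. The first condition implies the second, with $\omega$ independent of $T$. If $\eta=c/\sqrt{TD}\le1/(\gamma L)$, then*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f_t(x_t)\|^2\le\left(\frac2c+L\right)\left(\Delta+\frac{\omega T}{K}+\frac{c^2\gamma L\lambda}{b}\right)\sqrt{\frac DT}. \tag{4}
$$

*For $K=\Omega(T)$, this is $O\big((\Delta+1)\sqrt{D/T}+\sqrt D/(\sqrt T\,b)\big)$, which implies (1) and its Gaussian counterpart.*

**Remark 4.7** (Comparison with the source). The cap on $\eta$ holds for all $T$ if $c\le1/(\gamma L)$, and for all large $T$ otherwise. The source imposes a cap of the same order before its Eq. (71).

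In both analyses the constants depend on smoothness, noise, effective rank and the cost of a merge. The source's explicit bound, its Eq. (90), has a further factor $1+\bar C_1$, which is of order $1+D/n$ when $L_S\asymp L_Z$. This factor is absent from (4). The source's additional Gaussian hypotheses, a doubled radius (D.11) and uniformly bounded gradients (D.12), are not needed.

The source's pseudocode takes $\mathcal B'_t=\mathcal B_t$. Its Eq. (65), however, treats the second minibatch gradient as unbiased given $y_t$, which is the situation of Section 3.2. The next result handles reuse.

**Proposition 4.8** (Shared minibatch). *Let $\mathcal B'_t=\mathcal B_t$.*

1. *If each $\nabla_Zf_t(\,\cdot\,;\mathcal B)$ is $L$-Lipschitz in $S$, then Theorem 4.5 and bound (4) hold with $\gamma$ replaced by $\gamma'=5\gamma+6\sqrt{2+D/n}$.*
2. *Without an additional condition, no bound that tends to zero as $T\to\infty$ and depends only on the constants in Corollary 4.6 is valid.*

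The ratio $\gamma'/\gamma$ is $O(\sqrt{1+D/n})$, which is within the factor that the source already suppresses in (1). The Lipschitz condition is used only between $x_t$ and $y_t$. After enlarging $L$, it therefore holds automatically for bounded iterates and a finite dataset of $C^2$ losses.

## 5 Related Work

**Zeroth-Order Optimization.** Gaussian moment bounds and the descent-and-telescoping scheme are standard (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017). Using smoothness alone, that scheme puts $D$ in place of $r$ in the noise term. The local effective rank assumption and its use through second moments are due to Malladi et al. (2023). Their analysis, including a chi-square argument for Gaussian steps, is the model for the source's proof and the closest precursor of Lemma 4.4. Our quartic term is the familiar pointwise form of Markov's inequality, used in place of that argument. Park et al. (2025) extend the local assumption to subspace perturbations of finite size. Yue et al. (2023), Zhang et al. (2024) and Akiyama (2026) obtain weak dimension dependence from global spectral conditions, which Assumption 4.2 does not supply.

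**Block Methods and Nonconvex SGD.** Comparing successive partial gradients by smoothness is standard for cyclic methods (Beck & Tetruashvili, 2013; Cai et al., 2023). Controlling stochastic terms through the loss gap along the trajectory appears in Khaled & Richtárik (2023); we apply this idea to the alternation error. Xu & Yin (2015) identified the bias caused by reusing a minibatch across blocks and bounded it using per-example smoothness. Proposition 4.8(1) follows their idea.

## 6 Conclusion

The convergence guarantees for CoZO follow from a quartic Taylor bound and a single telescoping sum. The argument is the same for spherical and Gaussian directions and does not depend on how regrouping decisions are made. Like the original analysis, it concerns the limit of vanishing perturbation scale.

## A Proofs

Sections A.1–A.3 contain the whole proof of the main result. Section A.4 concerns only shared minibatches.

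### A.1 Proof of Lemma 4.4

The case $a=0$ is trivial. Otherwise, rotate coordinates so that $a=\|a\|e_1$. Then $h=-\eta\|a\|v$, where $v$ is the mean of $n$ independent copies of $u_1u$, and $\mathbb Ev=e_1$.

Let $M\preceq I$ be symmetric with $\operatorname{tr}M\le\tau$, where $\tau\ge0$. For Gaussian $u$, direct expansion and Hölder's inequality give, respectively,

$$
\mathbb E[u_1^2\,u^\top Mu]=\operatorname{tr}M+2M_{11}\le\tau+2,
\qquad
\mathbb E\|u_1u\|^4=\sum_{i,j}\mathbb E[u_1^4u_i^2u_j^2]\le d^2\,\mathbb Eu_1^8=105d^2 .
$$

A Gaussian vector is a spherical one times an independent scalar $R$ with $\mathbb ER^2=1$. Passing to the sphere thus divides these expectations by $\mathbb ER^4\ge1$ and $\mathbb ER^8\ge1$, so both upper bounds persist. By independence and convexity, respectively,

$$
\mathbb E[v^\top Mv]\le\Big(1-\frac1n\Big)M_{11}+\frac{\tau+2}{n}\le2+\frac\tau n,
\qquad \mathbb E\|v\|^4\le105d^2. \tag{5}
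$$

Taking $M=I$ proves (2).

Since $H\succeq\nabla^2\phi(\theta)\succeq-LI$, we have $\|H\|_{\rm op}\le L$ and $\operatorname{tr}H\le rL$. For **every** $h\in\mathbb R^d$,

$$
\phi(\theta+h)-\phi(\theta)-\langle\nabla\phi(\theta),h\rangle\le\tfrac12h^\top Hh+\frac{L\|h\|^4}{\rho^2}. \tag{6}
$$

For $\|h\|\le\rho$, this follows from Taylor's theorem. For $\|h\|>\rho$, the right side is at least $\frac L2\|h\|^2$, so it follows from smoothness.

By (5) with $M=H/L$, the right side of (6) has expectation at most $\big(\frac12(2+r/n)+105\big)L\eta^2\|a\|^2$. This proves (3). ∎

### A.2 Proof of Theorem 4.5

We may assume $V<\infty$. Write

$$
p_t=\nabla_Sf_t(x_t),\quad z_t=\nabla_Zf_t(x_t),\quad q_t=\nabla_Zf_t(y_t),\quad Q_t=\mathbb E\|p_t\|^2+\mathbb E\|q_t\|^2 .
$$

Smoothness gives $0\le f_t(S_t,Z_t-z_t/L)\le f_t(x_t)-\|z_t\|^2/(2L)$, so

$$
\|z_t\|^2\le2Lf_t(x_t). \tag{7}
$$

The analogous bounds hold for $p_t$ and $q_t$, so all expectations below are finite by induction over the updates.

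**Descent.** Apply (3) to each of the two updates, conditionally on its past and its minibatch. The minibatch gradient $a$ has norm at most $G$, so Assumption 4.2 supplies $H$. Averaging with Assumption 4.3 and using $\gamma L\eta\le1$ gives

$$
\mathbb Ef_t(\tilde x_{t+1})-\mathbb Ef_t(x_t)\le-\eta Q_t+\tfrac12\gamma L\eta^2(Q_t+2\sigma^2)\le-\frac\eta2Q_t+\gamma L\eta^2\sigma^2. \tag{8}
$$

Regrouping adds at most $\varepsilon_t$. Summing over $t<k$ yields

$$
\mathbb Ef_k(x_k)+\frac\eta2\sum_{t<k}Q_t\le V\qquad(0\le k\le T). \tag{9}
$$

Both terms on the left are nonnegative, so each is at most $V$.

**Alternation.** By (7) and (9), $\sum_{t<T}\mathbb E\|z_t\|^2\le2LVT$. Also $\|z_t-q_t\|\le L\|x_t-y_t\|$. Hence (2), (9) and the definition of $V$ give

$$
\sum_{t<T}\mathbb E\|z_t-q_t\|^2\le3DL^2\eta^2\sum_{t<T}(Q_t+\sigma^2)\le3DL^2\Big(2\eta V+\frac V{\gamma L}\Big)\le\frac{9DLV}\gamma .
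$$

Finally, $\|z_t\|^2\le\|q_t\|^2+2\langle z_t,z_t-q_t\rangle$. By Cauchy–Schwarz and $\gamma\ge72$,

$$
\sum_{t<T}\mathbb E\|\nabla f_t(x_t)\|^2\le\sum_{t<T}Q_t+2\sqrt{2LVT\cdot\frac{9DLV}\gamma}\le\frac{2V}\eta+LV\sqrt{DT}.
$$

Divide by $T$. ∎

### A.3 Proof of Corollary 4.6

A split leaves the dequantized weights unchanged, so it costs nothing. Averaging preserves the box $\|x\|_\infty\le B$. Under the first condition, a merge therefore has $\varepsilon_t\le f_{t+1}(x_{t+1})\le\omega$, where $\omega$ is the largest excess loss on this compact box over the finitely many groupings.

There are at most $T/K$ merges, so $\mathcal E_T\le\omega T/K$ under either condition. Substituting this and $\eta^2T\sigma^2=c^2\lambda/b$ into Theorem 4.5 gives (4). ∎

### A.4 Proof of Proposition 4.8

**Part 1.** Independence of the two minibatches was used only to obtain (8), so it suffices to recover that inequality with $\gamma'$. Decompose the second minibatch gradient as

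$$
a':=\nabla_Zf_t(y_t;\mathcal B_t)=q_t+\xi+\delta,\qquad \xi=\nabla_Zf_t(x_t;\mathcal B_t)-z_t .
$$

Then $\mathbb E\langle z_t,\xi\rangle=0$ and $\|\delta\|\le2L\|y_t-x_t\|$.

Put $N^2=Q_t+\sigma^2$ and $\alpha=L\eta\sqrt{2+D/n}$. The condition $\gamma'L\eta\le1$ gives $\alpha\le1/6$. By Assumption 4.3 and (2), the root-mean-square norms of $q_t$, $\xi$, $q_t-z_t$ and $\delta$ are at most $\sqrt{Q_t}$, $\sigma$, $\alpha N$ and $2\alpha N$, respectively. Hence

$$
\mathbb E\langle q_t,a'\rangle=\mathbb E\|q_t\|^2+\mathbb E\langle q_t-z_t,\xi\rangle+\mathbb E\langle q_t,\delta\rangle\ge\mathbb E\|q_t\|^2-3\alpha N^2,
$$

and $\mathbb E\|a'\|^2\le(\sqrt2+2\alpha)^2N^2\le4N^2$. Applying (3) to both updates gives

$$
\mathbb Ef_t(\tilde x_{t+1})-\mathbb Ef_t(x_t)\le-\eta Q_t+3\eta\alpha N^2+\tfrac52\gamma L\eta^2N^2=-\eta Q_t+\tfrac12\gamma'L\eta^2(Q_t+\sigma^2).
$$

This implies (8) with $\gamma'$.

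**Part 2.** Fix $c$ and any $T$ with $\eta=c/\sqrt T\le1$. Take $D=n=b=1$ and spherical directions, so $U_t=U'_t=1$. With $W_q=(1,0)$, the weights $(S+Z,Z)$ determine $(S,Z)$, so we may specify the loss directly in these variables.

Let $J=\lceil2\sqrt T\rceil$ and $o_j=(j\eta,0)$. Set $s_j=1$ for $j\equiv0,1\pmod4$ and $s_j=-1$ otherwise, so that $s_{j+1}=-s_{j-1}$. Fix a smooth function $\chi$ supported in the disc of radius $1/3$, with $\chi(0)=1$, and define

$$
\psi(x)=\sum_{|j|<J}\chi\Big(\frac{x-o_j}\eta\Big)\,\big\langle(s_{j-1},-s_j),\,x-o_j\big\rangle .
$$

The summands have disjoint supports. Thus $\|\nabla\psi\|$ is bounded by an absolute constant, and $\nabla\psi(o_j)=(s_{j-1},-s_j)$ for $|j|<J$.

Use two equally likely examples $\zeta=\pm1$, with losses $\frac12(Z+1)^2+\zeta\psi(S,Z)$, and start at $o_0$. Assumptions 4.1–4.3 hold with $L=r=1$ and an absolute constant $\lambda$. Also $\Delta=1/2$.

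From $o_j$ with $|j|<J$, the $S$-update moves to $o_{j'}$, where $j'=j-\zeta s_{j-1}$. For either value of $\zeta$ we have $s_{j'}=\zeta$. If $|j'|<J$, the reused example has $Z$-gradient $1-\zeta s_{j'}=0$, so $Z$ stays at $0$. If $|j'|=J$, then $S$ never moves again and $Z$ remains in $[-1,0]$. All iterates therefore lie in the box with $B=\max(3c,1)$.

The index $j_t=S_t/\eta$ is a simple symmetric random walk stopped at $\pm J$. For $t\le T$,

$$
\Pr(|j_t|=J)\le\mathbb Ej_t^2/J^2\le T/J^2\le1/4 .
$$

Before stopping, the full gradient is $(0,1)$. Hence $\mathbb E\|\nabla f_t(x_t)\|^2\ge3/4$ for every $t<T$, although $L$, $r$, $\lambda$, $\Delta$ and $B$ do not depend on $T$. ∎
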